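\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Qo}{\overline{Q}}
\newcommand{\Rout}{R^{\rm OUT}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Approximate Capacity of the Writing onto
Fast Fading Dirt Channel with Concentrated Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the ``Writing onto Fast Fading Dirt'' (WFFD) channel, a white Gaussian
state known to the transmitter reaches the receiver through a gain $cA$,
where the i.i.d.\ fading $A$ is known to the receiver alone. Rini and Shamai
gave the approximate capacity of this channel when at least half of the
probability of $A$ lies at one point, or within $1/c$ of the mean. We treat
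the two cases together through one entropy inequality for a pair of coupled
receivers. The proof needs no typical fading sequences, no quantization and no
superposition coding. The statements in the arXiv version of their paper
require corrections, as we show by counterexamples. With the constants
corrected, we obtain their outer bound, lowered by one bit, and their gap.
Under the same concentration hypothesis, the argument also determines capacity
to within $2.4$ bits per channel use, uniformly in the power, the gain and the
fading distribution.
\end{abstract}

\section*{Introduction}

Costa \cite{costa} showed that additive Gaussian interference costs nothing
when the transmitter knows it in advance. His scheme requires the transmitter
to know also the gain with which the interference is received. In the
``Writing onto Fast Fading Dirt'' (WFFD) channel this gain changes at every
channel use and only the receiver observes it.

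The central result of Rini and Shamai \cite{RS} concerns fading that is
concentrated around one value: pre-coding against that value is then
approximately optimal. It is stated for a distribution with an atom of mass at
least one half \cite[Th.~III.3]{RS} and for a continuous distribution with
half of its mass in a narrow interval \cite[Th.~IV.2]{RS}.\footnote{All
statement numbers and all corrections refer to the arXiv text of \cite{RS}. We
make no claim about the wording of the theorems in the journal version.} The
first case is proved there by permuting typical fading sequences and by
optimizing a two-layer code. The second is reduced to the first by quantizing
the fading. The purpose of this paper is to give one short proof for both.

\subsubsection*{Related Results}
The WFFD channel is an instance of the Gel'fand-Pinsker (GP) channel
\cite{GP}. Our converse descends from that of Khisti, Erez, Lapidoth and
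Wornell \cite{KELW} for two receivers with different interference, in which
the input is eliminated by subtracting the two outputs. Rini and Shamai
carried this argument over to fast fading in \cite{RSphase,RSconf,RS}. We
borrow two ideas from them: pairing every other fading value with the dominant
one, and revealing a Gaussian component of the state to the receiver. The
freedom to choose the joint law of two receivers with given marginals is
familiar from broadcast channels \cite{sato}, including those with fading
\cite{TY}.

The coding schemes that we use are known. One is Costa's, whose rate on this
channel is written out in \cite[Sec.~IV]{RSconf}. The other is scalar modulo
pre-coding \cite{tomlinson,HM,ESZ}, with a receiver scaling adapted to the
interference gain as in Khina and Erez \cite{KE}. Gaussian and lattice schemes
for fading dirt are compared in \cite{avner}.

\subsubsection*{Contributions}
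The argument has two parts.

\smallskip\noindent
$\bullet$ {\bf Sec.~\ref{sec:general} -- Arbitrary fading distributions.}
We draw the fading of two receivers, letter by letter, from an arbitrary
coupling. The resulting outer bound holds for discrete and continuous fading
alike. It replaces the typicality argument, the monotonicity lemma and the
quantization step of \cite{RS}.

\smallskip\noindent
$\bullet$ {\bf Sec.~\ref{sec:conc} -- Concentrated fading distributions.}
Suppose that at least half of the fading probability lies within $1/c$ of a
point. Th.~\ref{th:main} gives the approximate capacity of \cite{RS}, in
corrected form, using a single-layer code. Th.~\ref{th:uniform} lets the
revealed part of the state depend on the fading and obtains a gap of $2.4$
bits per channel use (bpcu), with no further assumption on the distribution.

\smallskip
The two theorems of \cite{RS} cannot be proved exactly as printed, because
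both are false in that form. Rem.~\ref{rem:compare} lists the three changes
that we make, and the Appendix gives a counterexample for each.

\subsubsection*{Paper Organization}
Sec.~\ref{sec:model} fixes the model and Sec.~\ref{sec:related} recalls the
earlier statements. Sec.~\ref{sec:general} and Sec.~\ref{sec:conc} contain the
proofs, and Sec.~\ref{sec:end} sums up.

\section{Channel Model}
\label{sec:model}

The channel output at time $i\in\{1,\ldots,N\}$ is
\begin{equation}
Y_i=X_i+cA_iS_i+Z_i ,
\label{eq:model}
\end{equation}
where $c>0$. The state $S^N$ and the noise $Z^N$ are i.i.d.\
$\mathcal N(0,1)$. The fading $A^N$ is i.i.d.\ with distribution $P_A$, mean
$\mu_A$ and variance one. These three sequences and the uniform message
$W\in\{1,\ldots,2^{NR}\}$ are independent. The encoder sends $X^N=f(W,S^N)$
subject to $\E[X_i^2]\le P$ for every $i$, where $P>0$. The decoder observes
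$(Y^N,A^N)$. The capacity $\C$ is the supremum of the rates $R$ at which the
average error probability can be made to vanish.

Logarithms are in base two and $0\log 0=0$. We write
\[
\C_0=\tfrac12\log(1+P),\qquad \nu=\E[A^2]=1+\mu_A^2,\qquad
\E[F;\mathcal E]=\E[F\,1_{\mathcal E}].
\]

\begin{definition}{\bf Concentrated fading.}
\label{def:conc}
The fading is concentrated on an interval $I$ around $m\in I$ if
\begin{equation}
I\subseteq[m-1/c,\;m+1/c]\qquad\text{and}\qquad Q=\Pr[A\in I]\ge\tfrac12 .
\label{eq:conc}
\end{equation}
We put $\Qo=1-Q$. The interval may be a single point.
\end{definition}

The hypothesis of \cite[Th.~III.3]{RS} is the case $I=\{m\}$ with $P_A$
discrete. That of \cite[Th.~IV.2]{RS} is the case $m=\mu_A$,
$I=[m-1/c,m+1/c]$ with $P_A$ continuous and $c>1$.

\section{Related Results}
\label{sec:related}

\noindent
$\bullet$ {\bf The GP channel.}
The only coding theorem that we use is the direct part of the GP theorem
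\cite{GP}; see \cite[Ch.~7]{EK} for input costs and real alphabets. Let
$(U,X,S)$ be independent of $(A,Z)$, with $\E[X^2]\le P$ and $I(U;S)<\infty$.
Then\footnote{The theorem is usually stated with the power averaged over the
block. To meet the constraint at every letter, shift the code cyclically by a
uniform amount, taken as part of the message and announced in a preamble of
$o(N)$ symbols $\pm\sqrt P$.}
\begin{equation}
\C\ge I(U;Y|A)-I(U;S).
\label{eq:GP}
\end{equation}

\noindent
$\bullet$ {\bf The WFFD channel.}
The results of \cite{RS}, which we recall only for comparison, are phrased in
terms of
\begin{equation}
\Rout=
\begin{cases}
\C_0+1, & \text{(i)}\ \ Qc^2\nu\le\Qo,\\
\C_0-\frac{\Qo}{2}\log(c^2\nu)+G_m,
 & \text{(ii)}\ \ \Qo<Qc^2\nu\le\Qo(1+P),\\
Q\,\C_0+G_m, & \text{(iii)}\ \ Qc^2\nu>\Qo(1+P).
\end{cases}
\label{eq:Rout}
\end{equation}
In this paper the constant $G_m$ and the gap $G_m'$ are
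\begin{align}
G_m&=3+\frac12\,\E\left[\log\frac{\nu}{(A-m)^2};\,A\notin I\right],
\label{eq:G}\\
G_m'&=3+\frac12\,\E\left[\log\left(\frac{\nu}{A^2}
 +\frac{\nu}{(A-m)^2}\right);\,A\notin I\right].
\label{eq:Gp}
\end{align}
Neither equals $-\infty$, since $\nu<\infty$. A bound that contains a constant
equal to $+\infty$ is read as vacuous.

For $I=\{m\}$, \cite[Th.~III.3]{RS} asserts $\Rout-G_m'\le\C\le\Rout$, with
the expectations in \eqref{eq:G} and \eqref{eq:Gp} printed as conditional on
$A\ne m$. For narrow fading, \cite[Th.~IV.2]{RS} asserts that \eqref{eq:Rout}
is an outer bound, with gap $G_m+1/2$, for a constant
\begin{equation}
G_m\le\tfrac{\Qo}{2}\log\nu+4 .
\label{eq:printed}
\end{equation}

\section{WFFD channel with an arbitrary fading distribution}
\label{sec:general}

\begin{lem}{\bf Inner bounds by pre-coding against one value.}
\label{lem:in}
For any real $m$, let
\begin{equation}
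r_m(a)=\C_0-\frac12\log\left(1+\frac{Pc^2(a-m)^2}{1+P+c^2a^2}\right).
\label{eq:r}
\end{equation}
Then (a) $\C\ge\E[r_m(A)]$, and
(b) $\C\ge\E[\max\{r_m(A),0\}]-\frac12\log(\pi e/6)$.
\end{lem}

\begin{IEEEproof}
Let $X$ be independent of $S$, with mean zero and variance $P$. Put
$V=X+\alpha S$ with $\alpha=cmP/(1+P)$. Given $A=a$, the best linear estimate
$\beta Y$ of $V$ has mean square error
\[
P+\alpha^2-\frac{(P+\alpha ca)^2}{1+P+c^2a^2}
=\frac{P}{1+P}\left(1+\frac{Pc^2(a-m)^2}{1+P+c^2a^2}\right)
=P\,2^{-2r_m(a)} .
\]

(a) Take $X$ Gaussian and $U=V$. The right side of \eqref{eq:GP} is
$h(V|S)-h(V|Y,A)=\E[r_m(A)]$.

(b) Let $\langle x\rangle$ be the representative of $x$ modulo $\sqrt{12P}$ in
$[-\sqrt{3P},\sqrt{3P})$, so that $|\langle x\rangle|\le|x|$. Take $U$ uniform
on this interval and independent of $S$, and let
$X=\langle U-\alpha S\rangle$. Then $X$ is uniform, has variance $P$ and is
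independent of $S$, and $U=\langle V\rangle$. Hence
\[
h(U|Y,A=a)=h(\langle V-\beta Y\rangle\,|\,Y,A=a)
\le\tfrac12\log(2\pi eP)-r_m(a).
\]
As $h(U)=\frac12\log(12P)$, we get
$I(U;Y|A=a)\ge r_m(a)-\frac12\log(\pi e/6)$. This mutual information is also
nonnegative, and $I(U;S)=0$, so \eqref{eq:GP} gives (b).
\end{IEEEproof}

Part (b) is needed only for Th.~\ref{th:uniform}. The next lemma supplies
every converse in the paper.

\begin{lem}{\bf Outer bound by coupling.}
\label{lem:out}
Let $(A,B)$ have any joint distribution with both marginals equal to $P_A$,
and let $\sigma=\sigma(A,B)\in[0,c]$ be measurable. Then
\begin{equation}
\C\le\frac14\,\E\left[\log
\frac{\bigl(1+(\sqrt P+\sigma|A|)^2\bigr)\bigl(1+(\sqrt P+\sigma|B|)^2\bigr)}
{1+\sigma^2(A-B)^2/2}\right].
\label{eq:out}
\end{equation}
\end{lem}

\begin{IEEEproof}
Take i.i.d.\ copies $(A_i,B_i)$ of $(A,B)$ and standard white Gaussian
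sequences $S_1^N,S_2^N,Z_1^N,Z_2^N$, all independent of one another and of
$W$. With $\sigma_i=\sigma(A_i,B_i)$, define the state by
\[
cS_i=\sigma_iS_{1i}+\sqrt{c^2-\sigma_i^2}\,S_{2i}.
\]
For every value of $(A^N,B^N)$ the sequence $S^N$ is standard white Gaussian.
So $(W,S^N)$, and with it $X^N=f(W,S^N)$, is independent of $(A^N,B^N)$. Let
$T=(A^N,B^N,S_2^N)$ and
\[
Y_{1i}=X_i+\sigma_iA_iS_{1i}+Z_{1i},\qquad
Y_{2i}=X_i+\sigma_iB_iS_{1i}+Z_{2i}.
\]
Together with $T$, each of $Y_1^N$ and $Y_2^N$ determines the output and the
fading of a copy of the channel \eqref{eq:model}. Since $T$ is independent of
$W$, Fano's inequality gives, for an achievable rate $R$ and some
$\epsilon_N\to0$,
\begin{align}
2N(R-\epsilon_N)&\le I(W;Y_1^N|T)+I(W;Y_2^N|T)\nonumber\\
&\le h(Y_1^N|T)+h(Y_2^N|T)-h(Y_1^N,Y_2^N|W,T).
\label{eq:fano}
\end{align}
We have $\E[X_i^2|A_i,B_i]\le P$. The triangle inequality in $L^2$ and the
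Gaussian bound on entropy therefore yield
\begin{equation}
h(Y_1^N|T)\le\sum_i h(Y_{1i}|A_i,B_i)
\le\frac N2\,\E\bigl[\log2\pi e\bigl(1+(\sqrt P+\sigma|A|)^2\bigr)\bigr],
\label{eq:pos}
\end{equation}
and likewise for $Y_2^N$ with $B$ in place of $A$.

For the last term of \eqref{eq:fano}, rotate to
$Y_\pm=(Y_1\pm Y_2)/\sqrt2$. The noises $Z_\pm=(Z_1\pm Z_2)/\sqrt2$ are again
independent and standard. The difference
$Y_{-,i}=\sigma_i(A_i-B_i)S_{1i}/\sqrt2+Z_{-,i}$ does not contain the input,
and it has independent Gaussian entries given $(W,T)$. The sum $Y_+^N$ equals
$Z_+^N$ plus a function of $(W,T,S_1^N)$. Thus
\begin{align}
h(Y_1^N,Y_2^N|W,T)&\ge h(Y_-^N|W,T)+h(Y_+^N|Y_-^N,W,T,S_1^N)\nonumber\\
&=\frac N2\,\E\bigl[\log2\pi e\bigl(1+\sigma^2(A-B)^2/2\bigr)\bigr]
 +\frac N2\log2\pi e .
\label{eq:neg}
\end{align}
Insert \eqref{eq:pos} and \eqref{eq:neg} in \eqref{eq:fano}, divide by $2N$
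and let $N\to\infty$.
\end{IEEEproof}

\begin{rem}{\bf Antipodal fading.}
Let $A$ be uniform on $\{-1,+1\}$. Take $B=-A$ and
$\sigma^2=Pc^2/(1+P+c^2)\le\min\{P,c^2\}$. Now $A_i$ has mean zero and is
independent of $(X_i,S_{1i})$, so $\E[Y_{1i}^2]\le1+P+\sigma^2$, and the same
holds for $Y_{2i}$. Using this in \eqref{eq:pos}, and Lem.~\ref{lem:in}(a)
with $m=1$, we get
\[
\C_0-\tfrac14\log(1+4\sigma^2)\le\C\le
\tfrac12\log(1+P+\sigma^2)-\tfrac14\log(1+2\sigma^2).
\]
The two sides differ by at most $3/4$ bpcu. The gap stated in
\cite[Th.~III.1]{RS} is $1$ bpcu.
\end{rem}

\section{WFFD channel with a concentrated fading distribution}
\label{sec:conc}

The condition $Q\ge1/2$ allows a coupling in which $A$ and $B$ are never both
outside $I$. Let $A_{\rm in}$ and $A_{\rm out}$ be independent and distributed
as $A$ given $A\in I$ and given $A\notin I$, respectively. Set
\begin{equation}
(A,B)=
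\begin{cases}
(A_{\rm out},A_{\rm in}) & \text{with probability }\Qo,\\
(A_{\rm in},A_{\rm out}) & \text{with probability }\Qo,\\
(A_{\rm in},A_{\rm in}) & \text{with probability }1-2\Qo.
\end{cases}
\label{eq:coupling}
\end{equation}
Both marginals are $P_A$. (If $\Qo=0$, only the last case occurs and all terms
with a factor $\Qo$ below vanish.) For $b\in I$ and $0\le\sigma\le c$ we have
$\sigma|a-m|\le1+\sigma|a-b|$, so by Cauchy-Schwarz
\begin{equation}
\sigma^2(a-m)^2\le3\bigl(1+\sigma^2(a-b)^2/2\bigr).
\label{eq:cs}
\end{equation}
This inequality lets us treat the interval $I$ as if it were the point $m$.

\subsubsection{Mode larger than half and narrow fading}

\begin{thm}{\bf Outer bound and approximate capacity for concentrated fading.}
\label{th:main}
Let the fading satisfy Def.~\ref{def:conc}, and let $\Rout$, $G_m$ and $G_m'$
be given by \eqref{eq:Rout}--\eqref{eq:Gp}. Then
\begin{equation}
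(\Rout-1)-G_m'\le\C\le\Rout-1 .
\label{eq:main}
\end{equation}
In particular, $\Rout$ is an outer bound and capacity is determined to within
$G_m'$ bpcu.
\end{thm}

\begin{IEEEproof}
We use two elementary facts:
\begin{equation}
\E[A^2|A\notin I]\le\frac{\nu}{\Qo},\qquad
\frac{\Qo}{2}\log\frac{k}{\Qo}\le\frac14\log(2k)\quad\text{for }k\ge2 .
\label{eq:facts}
\end{equation}
The second holds because $x\log(k/x)$ increases on $[0,1/2]$. Put $K=c^2\nu$
in regime (ii) and $K=1+P$ in regime (iii). In both regimes
\[
\Rout=\C_0-\tfrac{\Qo}{2}\log K+G_m .
\]

\noindent
$\bullet$ {\bf Achievability.}
In regime (i) we have $c^2\nu\le1$. Lem.~\ref{lem:in}(a), with $0$ in place of
$m$, and Jensen's inequality give
$\C\ge\C_0-\frac12\E[\log(1+c^2A^2)]\ge\C_0-\frac12$. This suffices, since
Jensen's inequality and \eqref{eq:facts} also give
$G_m'\ge3+\frac{\Qo}{2}\log\Qo>\frac12$.

In regimes (ii) and (iii) we may assume $G_m'<\infty$, so that $A\neq0$ almost
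surely outside $I$. The fraction in \eqref{eq:r} is at most $1$ for $a\in I$,
and at most $\min\{P,c^2a^2\}\,(a-m)^2/a^2$ for $a\ne0$. Also
\[
G_m'-G_m=\tfrac12\,\E\bigl[\log\bigl(1+(A-m)^2/A^2\bigr);A\notin I\bigr].
\]
Lem.~\ref{lem:in}(a) and $1+xy\le(1+x)(1+y)$ now give
\[
\C\ge\C_0-\tfrac12-(G_m'-G_m)
-\tfrac12\,\E\bigl[\log(1+\min\{P,c^2A^2\});A\notin I\bigr].
\]
In regime (iii) the last subtracted term is at most $\frac{\Qo}{2}\log K$. In
regime (ii) we have $K\ge\Qo$, so by Jensen's inequality and \eqref{eq:facts}
it is at most
\[
\frac{\Qo}{2}\log\left(1+\frac K{\Qo}\right)
\le\frac{\Qo}{2}\log\frac{2K}{\Qo}\le\frac{\Qo}{2}\log K+\frac12 .
\]
In both cases $\C\ge\Rout-G_m'-1$.

\noindent
$\bullet$ {\bf Converse.}
Lem.~\ref{lem:out} with $\sigma=0$ gives $\C\le\C_0$, which settles regime
(i). In the other two regimes, use the coupling \eqref{eq:coupling} and the
constant $\sigma\in(0,c]$ defined by
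\[
\sigma^2\nu=\min\{c^2\nu,\,1+P\}.
\]
This minimum equals $K$ in regime (ii) and is at least $\Qo K$ in regime
(iii). Since
\[
\E\bigl[1+(\sqrt P+\sigma|A|)^2\bigr]\le1+2P+2\sigma^2\nu\le4(1+P),
\]
Jensen's inequality shows that the numerator in \eqref{eq:out} contributes at
most $\C_0+1$. The denominator is bounded below by \eqref{eq:cs} in the first
two cases of \eqref{eq:coupling}, and it equals one in the third. Therefore
\begin{align*}
\C&\le\C_0+1-\frac12\,\E\left[\log\frac{\sigma^2(A-m)^2}{3};A\notin I\right]\\
&=\C_0-\frac{\Qo}{2}\log\frac{\sigma^2\nu}{3}+G_m-2
\;\le\;\Rout-2+\frac{\Qo}{2}\log\frac{3}{\Qo}.
\end{align*}
By \eqref{eq:facts} the last term is at most $\frac14\log6<1$.
\end{IEEEproof}

\begin{rem}{\bf Differences from the printed statements.}
\label{rem:compare}
Th.~\ref{th:main} covers every channel in \cite[Th.~III.3 and Th.~IV.2]{RS}.
Its conclusion differs in three respects, and in each the printed form is
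refuted in the Appendix.

(a) The expectations in \eqref{eq:G} and \eqref{eq:Gp} are $\Qo$ times the
conditional expectations printed in \cite[Th.~III.3]{RS}. The omission appears
to be a misprint, since this factor is present in \cite[Th.~IV.1]{RSconf} and
in \cite[Lem.~III.4]{RS}. When $G_m\ge3$, dropping the factor does not
decrease $G_m$, $G_m'$ or $G_m'-G_m$, so \eqref{eq:main} then holds with the
printed constants too.

(b) The gap $G_m'$ is measured from the stronger outer bound $\Rout-1$. In
regime (ii) it cannot in general be measured from $\Rout$ itself.

(c) For narrow fading we keep the constants \eqref{eq:G} and \eqref{eq:Gp},
because \eqref{eq:printed} does not give an outer bound in general. Suppose in
addition that $|A|\ge1$ and $|A-m|\ge1$ outside $I$, a separation of the kind
assumed in \cite[Lem.~III.4]{RS}. Then
$G_m\le\frac{\Qo}{2}\log\nu+3$ and $G_m'\le\frac{\Qo}{2}\log\nu+\frac{13}4$,
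so \eqref{eq:printed} is recovered.
\end{rem}

\subsubsection{A gap that does not depend on the distribution}

The gap $G_m'$ can be large or infinite, whereas \cite[Th.~IV.2]{RS} promises
a gap of at most $\frac{\Qo}{2}\log\nu+4.5$ bpcu without any separation. A
smaller gap than this does hold once \eqref{eq:Rout} is replaced by an
expression that accounts for each fading value.

\begin{thm}{\bf Capacity to within $2.4$ bpcu for concentrated fading.}
\label{th:uniform}
Let the fading satisfy Def.~\ref{def:conc}, and put
\begin{equation}
\Lambda(a)=\min\left\{P,\;c^2(a-m)^2,\;\frac{P(a-m)^2}{a^2}\right\},\qquad
R^*=\frac12\,\E\left[\log\frac{1+P}{1+\Lambda(A)}\right],
\label{eq:Rstar}
\end{equation}
where the third entry of the minimum is omitted at $a=0$. Then
\[
R^*-0.26\le\C\le R^*+2.12 .
\]
\end{thm}

\begin{IEEEproof}

\noindent
$\bullet$ {\bf Achievability.}
The fraction in \eqref{eq:r} is bounded by each of the last two entries of the
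minimum. Hence $\max\{r_m(a),0\}\ge\C_0-\frac12\log(1+\Lambda(a))$. Apply
Lem.~\ref{lem:in}(b), noting that $\frac12\log(\pi e/6)<0.26$.

\noindent
$\bullet$ {\bf Converse.}
Apply Lem.~\ref{lem:out} to the coupling \eqref{eq:coupling}. When both fading
values lie in $I$, take $\sigma=0$, so that the ratio in \eqref{eq:out} is
$(1+P)^2$. Otherwise, call the two values $a\notin I$ and $b\in I$, and take
$\sigma^2=\Lambda(a)/(a-m)^2$. By \eqref{eq:Rstar},
\[
\sigma\le c,\qquad\sigma|a|\le\sqrt P,\qquad\sigma|a-m|\le\sqrt P,
\]
and consequently $\sigma|b|\le2\sqrt P+1$. The numerator in \eqref{eq:out} is
then at most
\[
(1+4P)\bigl(1+(3\sqrt P+1)^2\bigr)\le44(1+P)^2 .
\]
By \eqref{eq:cs} the denominator is at least
$\max\{1,\Lambda(a)/3\}\ge(1+\Lambda(a))/4$. Since $\Lambda\le1$ on $I$, we
conclude that
\begin{align*}
\C&\le\C_0+\tfrac{\Qo}{2}\log176
 -\tfrac12\,\E\bigl[\log(1+\Lambda(A));A\notin I\bigr]\\
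&\le R^*+\tfrac{\Qo}{2}\log176+\tfrac Q2
\;\le\;R^*+\tfrac14\log352\;<\;R^*+2.12 .
\end{align*}
\end{IEEEproof}

\subsubsection*{Discussion}
Th.~\ref{th:uniform} shows when, for concentrated fading, capacity is close to
$Q\,\C_0$, the value announced in \cite{RS}. Let
\[
\Gamma=\frac12\,\E\left[\log\frac{1+P}{1+\Lambda(A)};\,A\notin I\right]\ge0 .
\]
As $0\le\Lambda\le1$ on $I$, we have $-0.76\le\C-Q\,\C_0-\Gamma\le2.12$. Thus
$\C-Q\,\C_0$ stays bounded exactly when $\Gamma$ does. The term $\Gamma$ is
the rate contributed by the fading values outside $I$, and it can be large
when those values lie close to $I$.

The scheme of Lem.~\ref{lem:in}(b) uses only the current state symbol. For
concentrated fading, non-causal knowledge of the state is therefore worth at
most $2.4$ bpcu more than causal knowledge.

The separate results of \cite{RS} on exponentially spaced and on fat-tailed
fading, Th.~III.5 and Th.~IV.4 there, are not addressed in this paper.

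\section{Conclusions}
\label{sec:end}

When at least half of the fading probability lies within $1/c$ of one value,
two copies of the WFFD channel can be coupled so that, at every time, at least
one of them has its fading near that value. Fano's inequality and a rotation
of the two outputs then give the converse, and pre-coding against that value
gives the inner bound. This proves the approximate capacity of Rini and
Shamai, in corrected form, for discrete and continuous fading at once. Under
the same hypothesis it determines capacity to within $2.4$ bpcu.

\appendix[Counterexamples to the printed statements]

The three examples correspond to the three items of Rem.~\ref{rem:compare}.
They are not used in the proofs.

\smallskip\noindent
$\bullet$ {\bf (a) The factor $\Qo$ cannot be dropped.}
Let $P=c=1$ and $\Qo=2^{-8}$. Let $A=m=0$ with probability $Q$, and
$A=(Q\Qo)^{-1/2}$ otherwise. The variance is one, $\nu=1/Q$, and regime (iii)
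applies. With a conditional expectation in \eqref{eq:G}, the constant would be
$3+\frac12\log\Qo=-1$. The outer bound would then be $Q/2-1<0$.

\smallskip\noindent
$\bullet$ {\bf (b) The gap cannot be measured from $\Rout$.}
Let $A=m$ with probability $3/4$, and $A=m+4/\sqrt3$ otherwise, so that the
variance is one. Take $P=1$ and choose $c$ with $c^2\nu=1/2$. Regime (ii)
applies, and
\[
\Rout-G_m'=\C_0+\tfrac18-(G_m'-G_m).
\]
As $m\to\infty$ we have $G_m'-G_m\to0$, with or without the factor $\Qo$.
Hence $\Rout-G_m'>\C_0\ge\C$ for large $m$.

\smallskip\noindent
$\bullet$ {\bf (c) The constant \eqref{eq:printed} does not give an outer
bound.}
Let $c^2>1+P\ge4$. With probability $3/4$, draw $A$ uniformly from
$\{|a|\le3/(2c)\}$. Otherwise draw it uniformly from $\{L\le|a|\le2L\}$, where
\[
\frac{9}{16c^2}+\frac{7L^2}{12}=1 ,
\]
so that $L>1$. This distribution is continuous, with mean zero and variance
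one, and $Q=\Pr[|A|\le1/c]=1/2$. Regime (iii) applies, so
\cite[Th.~IV.2]{RS} would give $\C\le\frac14\log(1+P)+4$.

However, $r_0(a)=\frac12\log\bigl(1+P/(1+c^2a^2)\bigr)$ is nonnegative, and it
is at least $\C_0-1$ for $|a|\le3/(2c)$. By Lem.~\ref{lem:in}(a),
\[
\C\ge\tfrac38\log(1+P)-\tfrac34 .
\]
This exceeds the claimed bound once $1+P>2^{38}$, and the excess is unbounded
as $P$ grows.

\begin{thebibliography}{99}

\bibitem{costa}
M.~Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory},
vol.~29, no.~3, pp.~439--441, 1983.

\bibitem{RS}
S.~Rini and S.~Shamai (Shitz), ``On capacity of the writing onto fast fading
dirt channel,'' arXiv:1606.06039, 2016. Journal version: \emph{IEEE Trans.
Wireless Commun.}, vol.~17, no.~11, 2018.

\bibitem{GP}
S.~Gel'fand and M.~Pinsker, ``Coding for channel with random parameters,''
\emph{Probl. Control Inf. Theory}, vol.~9, no.~1, pp.~19--31, 1980.

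\bibitem{KELW}
A.~Khisti, U.~Erez, A.~Lapidoth, and G.~Wornell, ``Carbon copying onto dirty
paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~5, pp.~1814--1827, 2007.

\bibitem{RSphase}
S.~Rini and S.~Shamai (Shitz), ``The impact of phase fading on the dirty paper
coding channel,'' in \emph{Proc. IEEE ISIT}, 2014, pp.~2287--2291.

\bibitem{RSconf}
S.~Rini and S.~Shamai (Shitz), ``On the dirty paper channel with fast fading
dirt,'' arXiv:1501.04263, 2015.

\bibitem{sato}
H.~Sato, ``An outer bound to the capacity region of broadcast channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~374--377, 1978.

\bibitem{TY}
D.~Tse and R.~Yates, ``Fading broadcast channels with state information at the
receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, pp.~3453--3471,
2012.

\bibitem{tomlinson}
M.~Tomlinson, ``New automatic equaliser employing modulo arithmetic,''
\emph{Electron. Lett.}, vol.~7, pp.~138--139, 1971.

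\bibitem{HM}
H.~Harashima and H.~Miyakawa, ``Matched-transmission technique for channels
with intersymbol interference,'' \emph{IEEE Trans. Commun.}, vol.~20, no.~4,
pp.~774--780, 1972.

\bibitem{ESZ}
U.~Erez, S.~Shamai (Shitz), and R.~Zamir, ``Capacity and lattice strategies
for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~51,
no.~11, pp.~3820--3833, 2005.

\bibitem{KE}
A.~Khina and U.~Erez, ``On the robustness of dirty paper coding,''
\emph{IEEE Trans. Commun.}, vol.~58, no.~5, pp.~1437--1446, 2010.

\bibitem{avner}
Y.~Avner, B.~M. Zaidel, S.~Shamai (Shitz), and U.~Erez, ``On the dirty paper
channel with fading dirt,'' in \emph{Proc. IEEE 26th Conv. Electrical and
Electronics Engineers in Israel}, 2010, pp.~525--529.

\bibitem{EK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge
University Press, 2011.

\end{thebibliography}
\end{document}
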